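# A Step-Size Threshold for Global Convergence of the Stabilized FastICA Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-point (FastICA) algorithm for independent component analysis has a stabilized version with a step size $\mu$. With robust nonlinearities the algorithm can have spurious attractors, and these remain attractive for every $\mu$. We ask whether a small step size nevertheless leads a random initial point to a true component, and how small it must be. For $n$ components and exact expectations, we show that the critical scale is $1/\log n$. For a range of step sizes below this scale, including $1/\log^2 n$, the algorithm finds a true component with probability tending to one. This requires only smoothness, moment and nondegeneracy conditions, and allows any number of spurious attractors: the iterate jumps past them in a single step. Above the critical scale, for identically distributed symmetric sources, the iterate has the same Poisson–Dirichlet limit law as without stabilization, and every spurious attractor keeps a positive probability. For binary sources and a standard tanh nonlinearity, the two bounds match.

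## 1 Introduction

A basic task in signal processing is to recover unknown signals from linear mixtures of them. In independent component analysis (ICA) [4], one observes

$$\mathbf{x}=\mathbf{A}\mathbf{s}, \tag{1}$$

where the sources $s_1,\dots,s_n$ are independent, and seeks vectors $\mathbf{w}$ such that $\mathbf{w}^T\mathbf{x}$ is a source. A standard method is the fixed-point algorithm of Hyvärinen [7]. It uses a nonlinearity $g$, and robustness to outliers favors $\tanh(au)$ or $u\exp(-au^2/2)$ over the cubic. The same paper introduces a *stabilized* algorithm with a step size $\mu$, and suggests values such as 0.1 or 0.01 to make convergence more reliable.

It is not evident that the step size can affect whether the result is *correct*. Wei [15] showed that the robust nonlinearities can have attractive fixed points that are mixtures of sources, and reducing $\mu$ neither moves nor destabilizes these points. We therefore ask: *is there a step size for which a randomly started run finds a true source, whatever the nonlinearity, and how small must it be?*

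Earlier results leave this open. For general $g$, convergence to a source is known locally [7, 14], and monotonicity results [11] do not identify the limit. Global convergence is known for kurtosis [8], and more generally for contrasts that are sums of one-dimensional functions with a convexity property [3]. The robust contrasts are not in general of this form. Step sizes for kurtosis are studied in [16], and sample sizes in high dimension in [2, 12]. In particular, it is shown in [12] that one exact step finds a single non-Gaussian source in a Gaussian background, where there is no competition between sources.

In this paper, we answer the question for large $n$. After writing the algorithm in source coordinates (Section 2), we prove convergence from a random start below the scale $1/\log n$, and a limit law above it (Section 3). An example shows that this scale is the exact threshold (Section 4). Conclusions are given in Section 5, and proofs in the Appendix.

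## 2 The stabilized algorithm under the ICA data model

### 2.1 Source coordinates

As in the convergence analysis of [7], the data is sphered, $\mathbf{A}$ is square, and expectations are exact. The sources have zero mean and unit variance, so $\mathbf{A}$ is orthogonal. For $0<\mu\le1$, the stabilized algorithm [7, eq. (21)] is

$$\mathbf{w}^+=\mathbf{w}-\mu\,\frac{E\{\mathbf{x}g(\mathbf{w}^T\mathbf{x})\}-\beta\mathbf{w}}{E\{g'(\mathbf{w}^T\mathbf{x})\}-\beta},\qquad \beta=E\{\mathbf{w}^T\mathbf{x}\,g(\mathbf{w}^T\mathbf{x})\},$$

followed by normalization. Put $\mathbf{z}=\mathbf{A}^T\mathbf{w}$ and

$$\mathbf{T}(\mathbf{z})=E\{\mathbf{s}\,g(\mathbf{z}^T\mathbf{s})\}-E\{g'(\mathbf{z}^T\mathbf{s})\}\mathbf{z},\qquad D(\mathbf{z})=\mathbf{z}^T\mathbf{T}(\mathbf{z}).$$

With $\mathbf{z}=\mathbf{z}(t)$, the algorithm becomes

$$\boxed{\;\mathbf{z}^+=(1-\mu)\mathbf{z}+\mu\,\mathbf{T}(\mathbf{z})/D(\mathbf{z}),\qquad \mathbf{z}(t+1)=\mathbf{z}^+/\|\mathbf{z}^+\|\;} \tag{2}$$

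The case $\mu=1$ is ordinary FastICA, up to sign. The correct solutions are the coordinate vectors $\pm\mathbf{e}_i$. Throughout, $\mathbf{z}(0)$ is uniform on the unit sphere. The step size may depend on $n$ but is constant during a run, unless stated otherwise.

### 2.2 Assumptions

Let $\nu$ be a standard Gaussian variable independent of $\mathbf{s}$, and let $\kappa_i=E\{s_i^4\}-3$. The function $g$ and the constant $B$ below do not depend on $n$.

- **(A1)** $g$ is odd, its derivatives of orders 1 to 8 are bounded, and $E\{g'''(\nu)\}\neq0$.
- **(A2)** $E\{s_i^6\}\le B$ and $|\kappa_i|\ge1/B$ for all $i$, and $|\sum_i\kappa_i|\ge n/B$.
- **(A3)** $|E\{s_ig(s_i)-g'(s_i)\}|\ge1/B$ for all $i$.

Both robust nonlinearities satisfy (A1). For $\tanh(au)$, the number $E\{g'''(\nu)\}=\mathrm{cov}(\nu^2,g'(\nu))$ is negative because $g'$ decreases in $|u|$. For $u\exp(-au^2/2)$, it equals $-3a(1+a)^{-5/2}$.

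Assumption (A3) is a uniform version of the condition for *local* convergence in [7]. The sources may be skewed, multimodal and differently distributed. Their kurtoses may have both signs, provided they do not cancel on average.

We shall also use the functions

$$\phi_i(r)=E\{s_ig(y_r)-rg'(y_r)\},\qquad y_r=rs_i+\sqrt{1-r^2}\,\nu,$$

which describe the update of one source against a Gaussian background.

## 3 Analysis of convergence and choice of step size

### 3.1 Small step sizes

The main result is the following.

**Theorem 1** *Assume (A1)–(A3), and let $n\to\infty$ with $\mu\log n\to0$ and $\log(1/\mu)=o(\log n)$. Assume also at least one of the following:*

*(a) $\mu\log n\,\log\log n\to0$;*

*(b) $|\phi_i(r)|\ge r^3/B$ for all $i$ and all $0\le r\le1$.*

*Let $i^*$ maximize $\mathrm{sign}(\sum_j\kappa_j)\,\kappa_iz_i(0)^2$. Then, with probability tending to one, $\mathbf{z}(t)$ is defined for all $t$ and converges to $\mathbf{e}_{i^*}$ or $-\mathbf{e}_{i^*}$.*

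*Under (a), with probability tending to one, there is moreover a time $t_0=O(1/(\mu\log n))$ such that*

$$\|\mathbf{z}(t)\|_\infty=O(\mu^2)\ \text{ for all } t<t_0,\qquad |z_{i^*}(t_0)|=1-o(1). \tag{3}$$

Condition (a) concerns only the step size. Thus the single choice $\mu=1/\log^2n$ works for all nonlinearities and sources satisfying (A1)–(A3), with no hypothesis on the local optima of the contrast.

Equation (3) gives the reason. The output $\mathbf{w}^T\mathbf{x}$ is nearly Gaussian at every iteration before $t_0$, and nearly a pure source at iteration $t_0$. It is never a substantial mixture of a few sources. Such a jump is possible with a small $\mu$ because the denominator $D$ in (2) is small.

The scale $1/\log n$ can be understood informally as follows. The two largest coordinates of a random vector differ by a relative amount of order $1/\log n$, a fact also used for dictionary learning in [6]. Before the output ceases to be Gaussian, the algorithm amplifies such differences by a factor of order $\max(\log n,1/\mu)$. A clear winner therefore emerges in time when $1/\mu$ is much larger than $\log n$.

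### 3.2 Large step sizes

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $0<\alpha<1$, the Poisson–Dirichlet distribution $\mathrm{PD}(\alpha,0)$ is the law of the sequence $\Gamma_j^{-1/\alpha}/\sum_l\Gamma_l^{-1/\alpha}$, $j\ge1$; see [10].

**Theorem 2** *Assume (A1) and (A2), and let all sources have the same fixed symmetric distribution. Let $n\to\infty$ along a sequence for which there are integers $t_n$ with $3^{-t_n}\log n\to\alpha\in(1/3,1)$. Suppose that $\mu\log n\to\infty$. Then*

$$\Big\|\mathbf{z}(t_n)-\frac{\boldsymbol\zeta}{\|\boldsymbol\zeta\|}\Big\|\to0\ \text{ in probability},\qquad\text{where }\ \zeta_i=z_i(0)^{3^{t_n}}.$$

*The numbers $z_i(t_n)^2$, in decreasing order, converge in distribution in $\ell^1$ to $\mathrm{PD}(\alpha,0)$.*

Every large $n$ has an integer $t_n$ with $3^{-t_n}\log n\in(1/3,1]$, so only the endpoints of this range are omitted.

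The Poisson–Dirichlet limit for high powers of independent variables is familiar from the random energy model [5, 13]. The content of Theorem 2 is that the algorithm follows these powers regardless of $g$ and $\mu$. After about $\log_3\log n$ steps, its output is a random mixture dominated by a few sources, and spurious attractors can capture it.

Following [15], call a unit vector $\mathbf{z}^\circ\in\mathbb{R}^m$ an *attractive fixed point* of the model with $m$ sources if $\mathbf{T}(\mathbf{z}^\circ)=D(\mathbf{z}^\circ)\mathbf{z}^\circ\ne\mathbf{0}$ and the derivative of $\mathbf{T}/D$ at $\mathbf{z}^\circ$ has norm less than one on the tangent space of the sphere.

**Theorem 3** *In the setting of Theorem 2, let $\mathbf{z}^\circ$ be an attractive fixed point in some fixed dimension $m$. Then the probability that $\mathbf{z}(t)$ converges to a signed permutation of $(\mathbf{z}^\circ,0,\dots,0)$ has lower limit at least $p_0>0$, where $p_0$ does not depend on the sequence of step sizes.*

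### 3.3 Choosing the step size

Under their respective assumptions, the theorems have the following consequences.

- If a spurious attractor exists, no fixed step size, however small, makes the probability of failure tend to zero as $n$ grows.
- The small step is needed at the *beginning* of the run. After the jump (3), one may reset $\mu=1$ without changing the limit (Lemma 2). Conversely, the runs trapped at time $t_n$ in the proof of Theorem 3 stay trapped under all later step sizes. This favors the reverse of the schedule in [7], which starts at $\mu=1$ and decreases it when needed.
- Few iterations are required. With $\mu=1/(\log n\,(\log\log n)^2)$, the jump occurs within $O((\log\log n)^2)$ steps.
- In Theorem 1, the source that is found depends on the kurtoses and the initial point, but not on $g$.

## 4 An example with matching bounds

Let $s_i=\pm1$ with equal probabilities, and let $g(u)=\tanh(2u)$, which lies in the range recommended in [7]. Then (A1) and (A2) hold.

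To check (A3) and (b), fix $r\in(0,1]$ and put $\tilde g(u)=E\{g(u+\sqrt{1-r^2}\,\nu)\}$. The function $g''$ is odd and negative on $(0,\infty)$. Gaussian smoothing preserves this property, as one sees by pairing $x$ with $-x$ in the convolution. Hence

$$\phi_i(r)=\tilde g(r)-r\tilde g'(r)=-\int_0^ru\,\tilde g''(u)\,du>0.$$

Also, $\phi_i(r)/r^3\to-E\{g'''(\nu)\}/3>0$ as $r\to0$. By continuity, (A3) and (b) hold.

Now let $a=1/\sqrt3$ and $\mathbf{z}^\circ=(a,a,a)$, the analogue of the three-pattern mixture state of a Hopfield network [1]. By symmetry, $\mathbf{T}(\mathbf{z}^\circ)$ is parallel to $\mathbf{z}^\circ$, and

$$D(\mathbf{z}^\circ)=\tfrac14[3a\,g(3a)-g'(3a)]+\tfrac34[a\,g(a)-g'(a)]\approx0.292.$$

On the tangent space, the derivative of $D$ vanishes, and the derivative of $\mathbf{T}$ is multiplication by

$$-E\{s_1s_2\,g'(\mathbf{z}^{\circ T}\mathbf{s})\}=\tfrac14[g'(a)-g'(3a)]\approx0.162.$$

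The ratio of these two numbers is below 0.6, so $\mathbf{z}^\circ$ is attractive. Theorems 1 and 3 now give the following.

**Corollary** *Consider binary sources, $g(u)=\tanh(2u)$, and step sizes with $\log(1/\mu)=o(\log n)$. The probability of converging to a source tends to one if $\mu\log n\to0$, and does not tend to one if $\mu\log n\to\infty$.*

## 5 Conclusions

The step size of the stabilized fixed-point algorithm was introduced as a safeguard for a Newton iteration. We showed that in high dimension it also determines whether spurious solutions are avoided. A step size slightly below $1/\log n$ gives convergence to a source from a random start, for general nonlinearities and sources, and the scale $1/\log n$ cannot be improved.

The results are asymptotic, and concern one unit with exact expectations. We have not treated finite samples or the critical window $\mu\asymp1/\log n$. We also do not know whether the factor $\log\log n$ in (a) is needed when (b) fails.

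## References

[1] D. J. Amit, H. Gutfreund, and H. Sompolinsky. Spin-glass models of neural networks. *Physical Review A*, 32:1007–1018, 1985.

[2] A. Auddy and M. Yuan. Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156, 2023.

[3] M. Belkin, L. Rademacher, and J. Voss. Eigenvectors of orthogonally decomposable functions. *SIAM J. on Computing*, 47(2):547–615, 2018.

[4] P. Comon. Independent component analysis – a new concept? *Signal Processing*, 36:287–314, 1994.

[5] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626, 1981.

[6] D. Gilboa, S. Buchanan, and J. Wright. Efficient dictionary learning with gradient descent. arXiv:1809.10313, 2018.

[7] A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. on Neural Networks*, 10(3):626–634, 1999.

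[8] A. Hyvärinen and E. Oja. A fast fixed-point algorithm for independent component analysis. *Neural Computation*, 9(7):1483–1492, 1997.

[9] M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes.* Springer, 1983.

[10] J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25(2):855–900, 1997.

[11] P. A. Regalia and E. Kofidis. Monotonic convergence of fixed-point algorithms for ICA. *IEEE Trans. on Neural Networks*, 14(4):943–949, 2003.

[12] F. Ricci, L. Bardone, and S. Goldt. Feature learning from non-Gaussian inputs: The case of independent component analysis in high dimensions. arXiv:2503.23896, 2025.

[13] D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 108:225–239, 1987.

[14] H. Shen, M. Kleinsteuber, and K. Hüper. Local convergence analysis of FastICA and related algorithms. *IEEE Trans. on Neural Networks*, 19(6):1022–1032, 2008.

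[15] T. Wei. A study of the fixed points and spurious solutions of the FastICA algorithm. arXiv:1408.6693, 2014.

[16] V. Zarzoso and P. Comon. Robust independent component analysis by iterative maximization of the kurtosis contrast with algebraic optimal step size. *IEEE Trans. on Neural Networks*, 21(2):248–261, 2010.

## A Appendix: Proofs

The positive constants $c,C$ may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\asymp$, do not depend on $n,\mu,i,t$. "W.h.p." means with probability tending to one. We write $\mathbf{z}(0)=\boldsymbol\xi/\|\boldsymbol\xi\|$ with independent standard Gaussian $\xi_i$, and put

$$k_i=\tfrac16\kappa_iE\{g'''(\nu)\},\qquad\sigma_i=E\{s_i^3\},\qquad b(\mathbf{z})=\Big|\sum_j\sigma_jz_j^3\Big|+\sum_jz_j^4.$$

### A.1 Two lemmas

**Lemma 1** *Under (A1) and (A2), for every unit vector $\mathbf{z}$,*

$$T_i(\mathbf{z})=k_iz_i^3\big(1+O(\|\mathbf{z}\|_\infty)\big)+O\big(|\sigma_i|z_i^2\,b(\mathbf{z})\big), \tag{4}$$

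$$T_i(\mathbf{z})=\phi_i(z_i)+O\Big(\sum_{j\ne i}|z_j|^3\Big). \tag{5}$$

*Proof.* Let $y=\mathbf{z}^T\mathbf{s}$ and $y'=y-z_is_i$. Taylor expansion around $y'$ and independence give

$$T_i=\tfrac12\sigma_iz_i^2E\{g''(y')\}+\tfrac16\kappa_iz_i^3E\{g'''(y')\}+O(z_i^4).$$

Replacing $y'$ by $y$ changes each expectation by $O(z_i^2)$.

Following Lindeberg, replace the $s_j$ one at a time by Gaussian variables. For $f$ with bounded third derivative, this gives $E\{f(y)\}=E\{f(\nu)\}+O(\sum|z_j|^3)$. In particular, $E\{g'''(y)\}=E\{g'''(\nu)\}+O(\|\mathbf{z}\|_\infty)$.

Expanding each replacement one order further gives

$$E\{g''(y)\}=E\{g''(\nu)\}+\tfrac16\sum_j\sigma_jz_j^3E\{g^{(5)}(Y_j)\}+O\Big(\sum_j z_j^4\Big),$$

where the $Y_j$ are the partly replaced sums. Here $E\{g''(\nu)\}=0$ by oddness, and $E\{g^{(5)}(Y_j)\}=E\{g^{(5)}(\nu)\}+O(\sum|z_l|^3)$. Since $(\sum|z_j|^3)^2\le\sum z_j^4$, we get $E\{g''(y)\}=O(b(\mathbf{z}))$, which proves (4).

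Replacing only the sources $j\ne i$, conditionally on $s_i$, proves (5). ∎

**Lemma 2** *Under (A1)–(A3), there is $\epsilon>0$, independent of $n$, such that (2) converges from $\mathbf{z}$ to $\mathrm{sign}(z_i)\mathbf{e}_i$ for every $\mu\in(0,1]$ in each of the following cases:*

*(i) $\sum_{j\ne i}z_j^2\le\epsilon^2z_i^2$;*

*(ii) condition (b) holds and $\sum_{j\ne i}z_j^4\le\epsilon^4z_i^4$.*

*Proof.* The map (2) is odd, so take $r=z_i>0$. The inequality in (ii) holds in both cases. It gives $\sum_{j\ne i}|z_j|^3\le\epsilon^2r^2$ and $b(\mathbf{z})=O(r^2)$. By (4),

$$|T_j|\le C\epsilon r^2|z_j|\quad(j\ne i),\qquad\sum_{j\ne i}|z_jT_j|\le C\epsilon^2r^4.$$

For small $\epsilon$ we also have $|T_i|\ge cr^3$, with $c$ independent of $\epsilon$. In case (i), this follows from (5), (A3) and $\phi_i(r)=\phi_i(1)+O(\epsilon)$. In case (ii), it follows from (4) when $r$ is below a small constant, and from (5) and (b) otherwise.

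Hence, for small $\epsilon$, we have $D\neq0$, $T_i/(rD)\ge1/(2r^2)$ and $|T_j/D|\le|z_j|/(4r^2)$. One step therefore keeps $z_i$ positive and multiplies every ratio $|z_j/z_i|$ by at most

$$\frac{1-\mu+\mu/(4r^2)}{1-\mu+\mu/(2r^2)}\le1-\frac\mu4.$$

The hypothesis is preserved, and the lemma follows. ∎

### A.2 Proof of Theorem 1

Replacing $g$ by $-g$ does not change (2), so we may assume $\sum k_i\ge cn$. Put

$$u_i=k_i\xi_i^2,\qquad U=\max_iu_i,\qquad\ell=\log(1/\mu).$$

The maximum is attained at $i^*$, which we abbreviate to $*$. Note that $\mu=n^{-o(1)}$ and $\log\log n\le\ell$ for large $n$.

**Step 1: the initial point.** Let $\Lambda(u)=\sum_iP(u_i>u)$, and define $\bar u$ by $\Lambda(\bar u)=1$. At least $cn$ of the $k_i$ are positive, and $|k_i|\asymp1$. The Gaussian tail estimates give $-\Lambda'/\Lambda\asymp1$ on $[1,\infty)$, and hence $\bar u\asymp\log n$. On this half-line, the density of $U$ is at most

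$$|\Lambda'(u)|\,e^{1-\Lambda(u)}\le Ce^{-c|u-\bar u|}. \tag{6}$$

Since $P(U\le1)\to0$, the variable $U-\bar u$ is tight.

For a deterministic $\omega\to\infty$, to be chosen in Step 3, put $\rho_i=e^{-\omega(U-u_i)}$ if $u_i\ge1$, and $\rho_i=0$ otherwise. Then

$$\sum_{i\ne*}\rho_i\to0\quad\text{in probability}. \tag{7}$$

Indeed, for fixed $K$, the expectation of this sum on the event $U\ge\bar u-K$ is at most

$$\int_{\bar u-K}^\infty|\Lambda'(u')|\int_1^{u'}e^{-\omega(u'-u)}|\Lambda'(u)|\,du\,du'.$$

This is $O_K(1/\omega)$, because $|\Lambda'(u)|\le C\Lambda(u')e^{C(u'-u)}$.

From now on we work on the event, which holds w.h.p., that the sum in (7) is $o(1)$, that $\bar u/2\le U\le2\bar u$, and that $\max\xi_i^2\le3\log n$.

**Step 2: a reference iteration.** Let $I=\{i:\xi_i^2\le20\ell\}$. Define $\bar v_i(0)=\xi_i$ and

$$\bar v_i(t+1)=\bar v_i(t)\big(1+\eta_tk_i\bar v_i(t)^2\big),\qquad\eta_t=\frac\mu{1-\mu}\,\frac{m_2(t)}{m_4(t)},$$

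where

$$m_2(t)=\frac1n\sum_iE\{\bar v_i(t)^2\,1_{i\in I}\},\qquad m_4(t)=\frac1n\sum_ik_iE\{\bar v_i(t)^4\,1_{i\in I}\}.$$

These are unconditional expectations over $\boldsymbol\xi$. Thus $\eta_t$ is deterministic, and $\bar v_i(t)$ is an odd function of $\xi_i$ alone.

Let $t_+=\lceil K(1/(\mu\log n)+\log\log n)\rceil$ with $K$ a constant. Then $t_+\mu\ell\to0$. By induction, for $t\le t_+$ we have $\bar v_i(t)=(1+o(1))\xi_i$ on $I$, $m_2\asymp m_4\asymp1$, and $\eta_t\asymp\mu$, with constants independent of $K$.

We have $k_i\bar v_i(t)^2=F_t(u_i)$, where

$$F_0(u)=u,\qquad F_{t+1}=F_t(1+\eta_tF_t)^2.$$

Let $u>0$. While $\mu F_t\le1$, each step decreases $1/F_t$ by at least $c\mu$. Afterwards, each step multiplies $\log(1+\mu F_t)$ by at least $1+c$. So if $K$ is large, the first time $\tau$ with $F_\tau(U)>n^{2/5}$ satisfies $\tau\le t_+$. Also, $F_\tau(U)\le n^{6/5}$.

**Step 3: amplification of differences.** For $0<u\le1/\mu$ and $t\le t_+$, we claim that

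$$S_t(u):=\frac{d\log F_t(u)}{d\log u}\asymp\frac{\log(1+\mu F_t(u))}{\mu u}. \tag{8}$$

This holds at $t=0$. Put $f=\mu F_t$ and $h=\eta_tF_t\asymp f$. One step multiplies the two sides by

$$\frac{1+3h}{1+h}\qquad\text{and}\qquad\frac{\log(1+f(1+h)^2)}{\log(1+f)},$$

respectively, and both factors are at least one.

While $f\le1$, both factors are $1+2h+O(f^2)$. The sum of $f^2$ over these steps is bounded, since each step increases $f$ by at least $cf^2$. When $f>1$, both factors are $3+O(1/\log(1+f))$, and these errors decrease geometrically. The two products of factors are therefore comparable, which proves (8).

Next we show that, with $\omega=c/(\mu\log n)$,

$$|\bar v_i(t)|\le Ce^{\xi_i^2/16}+C\rho_i|\bar v_*(t)|\qquad\text{for all } i \text{ and } t\le\tau. \tag{9}$$

If $k_i<0$, then $|\bar v_i(t)|\le|\xi_i|$, because $\mu\xi_i^2=o(1)$.

For $k_i>0$, fix a small $\delta>0$, and let $u'$ be the largest number in $(0,U]$ with $F_t(u')\le n^\delta$. On $(u',U]$, equation (8) gives $S_t\ge c\delta/\mu$. Hence

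$$F_t(u)\le F_t(U)\,(u/U)^{c\delta/\mu}\qquad(u'\le u\le U).$$

This proves (9) when $u_i>u'$, once we know that $u'\ge U/2$. The latter follows from the same inequality, since $F_t(U)\le n^{6/5}$ and $\mu\log n\to0$.

For $u\le u'$, put $\psi(u)=\log(F_t(u)/u)$, so that $u\psi'=S_t-1\ge0$. The function $\log(1+xe^\psi)/x$ decreases in $x$, and $\mu u=o(1)$. Evaluating it at a sufficiently small constant $x$, we get $S_t\ge2\psi-C$ from (8). Thus $\psi(u)/u$ is increasing wherever $\psi\ge C+1$. It follows that

$$\psi(u)\le C+1+u\,\psi(u')/u'\le C+1+C\delta u.$$

Since $\bar v_i^2=\xi_i^2e^{\psi(u_i)}$, a small enough $\delta$ gives (9) in this case as well.

**Step 4: comparison with the algorithm.** Write $\mathbf{z}(t)=\mathbf{v}(t)/\|\mathbf{v}(t)\|$, where

$$\mathbf{v}(0)=\boldsymbol\xi,\qquad\mathbf{v}(t+1)=\mathbf{v}(t)+\frac\mu{1-\mu}\|\mathbf{v}(t)\|\,\frac{\mathbf{T}(\mathbf{z}(t))}{D(\mathbf{z}(t))}.$$

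By Chebyshev's inequality and $t_+=n^{o(1)}$, w.h.p. the three averages

$$\frac1n\sum_{i\in I}\bar v_i^2,\qquad\frac1n\sum_{i\in I}\sigma_i\bar v_i^3,\qquad\frac1n\sum_{i\in I}k_i\bar v_i^4 \tag{10}$$

lie within $n^{-1/4}$ of their means $m_2$, $0$, $m_4$ for all $t\le t_+$. Moreover, w.h.p.

$$\frac1n\sum_{i\notin I}e^{\xi_i^2/4}\le\mu^4,\qquad\frac1n\sum_ie^{3\xi_i^2/8}\le3. \tag{11}$$

The first bound follows from Markov's inequality, since the mean is $O(\mu^5)$. The second is the law of large numbers.

On these events we prove, by induction on $t\le\tau$, that

$$\begin{aligned}
v_i(t)&=(1+o(\mu^3))\,\bar v_i(t)&&\text{if } i\in I,\\
|v_i(t)|&\le2|\xi_i|&&\text{if } i\notin I,\ k_i<0,\\
v_i(t)&=(1+o(1))\,\bar v_i(t)&&\text{if } i\notin I,\ k_i>0.
\end{aligned} \tag{12}$$

These relations imply that (9) also holds for $\mathbf{v}$.

Suppose (12) holds at a time $t<\tau$. Then $|v_*|=O(n^{1/5})$. By (7), (9) and (11), we have $\|\mathbf{z}\|_\infty\le n^{-1/4}$ and $\sum v_j^4=O(n)$. The same bounds show that the indices outside $I$ contribute $O(\mu^4+n^{-1/5})$ to $n^{-1}\sum|v_j|^q$ for $q=2,3,4$. Hence the averages (10), formed with $\mathbf{v}$ and over *all* indices, lie within $\mu^3$ of $m_2$, $0$, $m_4$.

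In particular, $\|\mathbf{v}\|\,b(\mathbf{z})=O(\mu^3)$. Equation (4) now gives $\|\mathbf{v}\|^4D=n(m_4+O(\mu^3))$ and

$$v_i(t+1)=v_i\big[1+\eta_tk_iv_i^2+O(\mu^4)(1+v_i^2)\big]. \tag{13}$$

It remains to check that (13) at all times before $t\le\tau$ implies (12) at time $t$.

- If $i\in I$, the quantity $d=|\log(v_i/\bar v_i)|$ satisfies $d^+\le(1+C\mu\ell)d+C\mu^4\ell$. Hence $d=O(t_+\mu^4\ell)=o(\mu^3)$.
- If $i\notin I$ and $k_i<0$, the bracket in (13) lies in $[1/2,1+C\mu^4]$, and $t_+\mu^4\to0$.
- If $i\notin I$ and $k_i>0$, then $v_i^2\ge1$, so (13) is the reference recursion with each $\eta_t$ multiplied by $1+O(\mu^3)$. This recursion is increasing in its state and in each $\eta_t$. Multiplying all the $\eta_t$ by $\lambda$ turns $F_t(u)$ into $F_t(\lambda u)/\lambda$. By (8), the derivative of $\log\log(1+F_t)$ with respect to $\log u$ is $O(1/\mu)$ for $1\le u\le1/\mu$. So $\lambda=1+O(\mu^3)$ changes $\log(1+F_t(u_i))$ by $O(\mu^2\log n)=o(1)$.

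This completes the induction.

**Step 5: the jump.** Consider time $\tau$, and put $X=|v_*(\tau)|\ge cn^{1/5}$. By (7), (9), (11) and (12),

$$\sum_{j\ne*}|v_j|^q\le Cn+o(X^q)\qquad(2\le q\le6). \tag{14}$$

For $q\le4$, the indices outside $I\cup\{*\}$ contribute only $o(n+X^q)$ to this sum. There are three cases.

*Case 1: $X\ge\sqrt n/\mu$.* Then (14) gives $|z_*(\tau)|=1-o(1)$, and Lemma 2(i) applies.

*Case 2: $X\le\mu^2\sqrt n$.* Then $\|\mathbf{v}\|^2\asymp n$ and $\|\mathbf{z}\|_\infty=O(\mu^2)$. Using (10), we also have $\|\mathbf{v}\|\,b(\mathbf{z})=o(1)+O(X^3/n)$. Equations (4) and (14) give

$$\|\mathbf{v}\|^4D=nm_4+k_*X^4+o(n+X^4),\qquad\|\mathbf{v}\|^3T_*=(1+o(1))\,k_*v_*^3,$$

$$\|\mathbf{v}\|^3\Big(\sum_{j\ne*}T_j^2\Big)^{1/2}\le C\sqrt n+o(X^3)+C\Big(1+\frac{X^3}n\Big)\big(\sqrt n+X^2\big)=o(X^3).$$

Thus $D>0$, and $\mathbf{T}$ makes an angle $o(1)$ with $\pm\mathbf{e}_*$. Furthermore,

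$$\frac{\mu\|\mathbf{T}\|}D\asymp\frac{\mu\sqrt n\,X^3}{n+X^4}\ge c\min\big(\mu n^{1/10},\,1/\mu\big)\to\infty.$$

The second term of (2) therefore dominates the first. So $|z_*(\tau+1)|=1-o(1)$, and Lemma 2(i) applies.

*Case 3: $\mu^2\sqrt n<X<\sqrt n/\mu$.* Under (b), we have $n=o(X^4)$, so (14) and Lemma 2(ii) give convergence.

Under (a), we show that this case has probability $o(1)$. It requires $U$ to lie in one of the deterministic intervals

$$J_t=\{u\in[\bar u/2,2\bar u]:\ \mu^5n\le F_t(u)\le\mu^{-5}n\},\qquad t\le t_+.$$

For $u\in[\bar u/2,2\bar u]$ with $\mu^5n\le F_t(u)\le n^2$, equation (8) gives

$$\frac{d\log F_t}{du}\asymp\frac1{\mu\log n}.$$

Hence each $J_t$ has length $O(\mu\ell\log n)$.

If $u\in J_t$ and $u'\in J_{t'}$ with $t'<t$, then $F_t(u')\ge c\mu^2(\mu^5n)^3>n^2$. The same derivative estimate then gives $u'-u\ge c\mu\log^2n$. Summing the density bound (6) over these separated intervals, we obtain

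$$P\Big(U\in\bigcup_tJ_t\Big)\le C\mu\ell\log n\Big(1+\frac1{\mu\log^2n}\Big)=C\mu\ell\log n+\frac{C\ell}{\log n}.$$

The last term tends to zero by assumption. The preceding term tends to zero by (a) when $\mu\ge1/\log^2n$, and by the monotonicity of $\mu\log(1/\mu)$ for smaller $\mu$.

So under (a), Case 1 or Case 2 occurs w.h.p., and (3) holds with $t_0=\tau$ or $t_0=\tau+1$. Finally, (a) gives $t_+=O(1/(\mu\log n))$. ∎

### A.3 Proof of Theorem 2

Scale $g$ so that $k_i=1$. Put

$$u_i=\xi_i^2,\qquad U=\max_i u_i,\qquad N=3^{t_n}\sim\frac{\log n}\alpha,\qquad M(p)=\sum_j(u_j/U)^p.$$

Constants may now depend on $\alpha$.

**Step 1: the initial point.** Define $\Lambda$ and $\bar u$ as before. Now $-\Lambda'/\Lambda\to1/2$ at infinity, and $\bar u\sim2\log n$. By the Poisson limit theorem for extremes [9], the decreasing order statistics satisfy

$$(u_{(j)}-\bar u)/2\to-\log\Gamma_j \tag{15}$$

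in distribution, jointly for any finite set of indices $j$.

For every $\epsilon>0$, we have $\Lambda(\bar u-x)\le C_\epsilon e^{(1/2+\epsilon)x}$ for all $x\ge0$. For fixed $\gamma>1/2$, the sum of $e^{-\gamma(\bar u-u_j)}$ over $u_j<\bar u-K$ therefore has mean $O(e^{-cK})$. Since $u_j/U\le e^{-(U-u_j)/U}$, it follows that for fixed $\theta>1$ and $\epsilon>0$,

$$\lim_{J\to\infty}\limsup_n P\Big(\sum_{j>J}(u_{(j)}/U)^{\theta\log n}>\epsilon\Big)=0. \tag{16}$$

In particular, $M(\theta\log n)$ is tight for $\theta>1$.

For fixed $0<\theta<1$, w.h.p. there are $n^{1-\theta+o(1)}$ indices with $u_j\ge2\theta\log n$. So $M(\theta\log n)\ge n^{1-\theta+\theta\log\theta-o(1)}$, and $1-\theta+\theta\log\theta>0$. Since $3\alpha>1$, w.h.p.

$$M(3^t)\ge n^c\qquad(t<t_n). \tag{17}$$

For $p=3^t$, define $w_t=(\sum u_j^{2p}/\sum u_j^p)^{1/p}$. We claim that, for some constant $\lambda<1$, w.h.p.

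$$w_t\le\min(C3^t,\ \lambda U)\qquad(t<t_n). \tag{18}$$

The second bound follows from (17) and the convexity of $\log M$:

$$\log\frac{w_t}U=\frac{\log M(2p)-\log M(p)}p\le\frac{\log M(2\log n)-\log M(p)}{2\log n-p}\le-c.$$

For the first bound, note that $E\{u_j^{2p}\}\le(2p)^{2p}$. The inequality $\sum u_j^{2p}\le n(4p)^{2p}$ thus fails with probability at most $4^{-p}$. For each fixed $t$, it fails with probability $o(1)$, by the law of large numbers. Hence w.h.p. it holds for all $t$.

Also, $P(u_j\ge p)\ge ce^{-0.6p}$ and $p\le\log n$. Chebyshev's inequality for the number of such indices gives $\sum u_j^p\ge cne^{-p}p^p$ for all $t<t_n$, w.h.p. This proves (18). We work on these events from now on.

**Step 2: a scalar recursion.** Since $\sigma_i=0$, equation (4) gives $T_i=q_iz_i^3$ with $q_i=1+O(\|\mathbf{z}\|_\infty)$. While $\|\mathbf{z}\|_\infty$ is small, $D$ is positive, and (2) is the normalized form of

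$$v_i(t+1)=v_i(q_iv_i^2+a_t),\qquad a_t=\frac{1-\mu}\mu\,\frac{\sum q_jv_j^4}{\sum v_j^2},\qquad\mathbf{v}(0)=\boldsymbol\xi.$$

Using these random $a_t$, define $H_0(u)=u$ and $H_{t+1}=H_t(H_t+a_t)^2$. Then

$$S_t(u):=\frac{d\log H_t}{d\log u}=\prod_{l<t}\frac{3H_l+a_l}{H_l+a_l}\in[1,3^t],\qquad\frac{S_t}{3^t}\ge1-\sum_{l<t}\frac{a_l}{H_l}. \tag{19}$$

The error $d=\max_i|\log(v_i^2/H_t(u_i))|$ satisfies $d^+\le3d+O(\|\mathbf{z}\|_\infty)$. While $d$ is small, (19) gives $\|\mathbf{z}(t)\|_\infty^2\le2/M(3^t)$. By (17) and induction, $\|\mathbf{z}(t)\|_\infty\le n^{-c}$ for $t<t_n$, no coordinate changes sign, and

$$v_i(t)^2=(1+o(1))H_t(u_i)\qquad\text{uniformly in } i \text{ and } t\le t_n. \tag{20}$$

Let $p=3^t$ with $t<t_n$. By (19), $H_t$ is increasing and $H_t(u)/u^p$ is nonincreasing. Hence $H_t(u)\le H_t(w_t)(1+(u/w_t)^p)$. Moreover, the mean of $u_j^p$ with weights $H_t(u_j)$ is at most its mean with weights $u_j^p$, which is $w_t^p$. Therefore

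$$a_t\le\frac2\mu\,\frac{\sum H_t(u_j)^2}{\sum H_t(u_j)}\le\frac4\mu H_t(w_t). \tag{21}$$

**Step 3: the large coordinates.** Fix $0<\lambda_0<\lambda_1<1$. Let $t\le t_n$ be such that $w_l\le\lambda_0U$ for all $l<t$. We claim that

$$S_t(u)=(1-o(1))\,3^t\qquad\text{uniformly for } u\ge\lambda_1U. \tag{22}$$

Put $r_l=(\lambda_1-(\lambda_1-\lambda_0)2^{-l})U$, and suppose inductively that $S_l\ge3^l/2$ on $[r_l,\infty)$. For $u\ge r_{l+1}$, equations (18), (19) and (21) give

$$\frac{a_l}{H_l(u)}\le\frac4\mu\,\frac{w_l}{r_l}\Big(\frac{r_l}{r_{l+1}}\Big)^{3^l/2}\le\frac{C\,3^l}{\mu\log n}\,e^{-c(3/2)^l}.$$

The sum of these bounds over $l$ is $O(1/(\mu\log n))=o(1)$. By the last inequality in (19), the induction continues and (22) follows.

In particular, by (18), equation (22) holds for all $t\le t_n$ with $\lambda_1=\lambda':=(1+\lambda)/2$.

**Step 4: the other coordinates.** Put $\pi_j(t)=H_t(u_j)/H_t(U)$ and $R_q(t)=\sum_j\pi_j(t)^q$. By (21),

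$$\pi_j(t+1)\le2\pi_j^3+8\mu^{-2}(R_2/R_1)^2\,\pi_j, \tag{23}$$

where the right side is evaluated at time $t$. For $q\ge1$, the convexity of $\log R_q$ in $q$ gives $(R_2/R_1)^{2q}\le R_{3q}/R_q$. Hence

$$R_q(t+1)\le(C/\mu)^{2q}R_{3q}(t). \tag{24}$$

By (18), there is a fixed integer $m\geq1$ such that $w_l\le U/4$ for $l<t_n-m$. Fix $q$ with $\max(2,3\alpha)<q<3$, and $\theta$ with $1<\theta<q/(3\alpha)$. Apply (24) $m-1$ times, and then (22) at time $t_n-m$ with $\lambda_1=1/3$. This gives, w.h.p.,

$$R_q(t_n-1)\le C\mu^{-C}\big[M(\theta\log n)+n\,3^{-\theta\log n}\big]\le n^{o(1)}.$$

At time $t_n-1$ we also have $R_1\ge M(N/3)\ge n^c$. By Hölder's inequality,

$$R_2^2/R_1\le R_q^{2/(q-1)}R_1^{-(3-q)/(q-1)}\le n^{-c}.$$

For $u_j<\lambda'U$, equation (22) gives $\pi_j(t_n-1)\le n^{-c}$. Summing (23) over these indices, we obtain

$$\sum_{u_j<\lambda'U}\pi_j(t_n)\le2n^{-c(3-q)}R_q+8\mu^{-2}R_2^2/R_1=o(1).$$

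For the remaining indices, (19) and (22) give

$$(u_j/U)^N\le\pi_j(t_n)\le(u_j/U)^{(1-o(1))N}.$$

Since $\alpha<1$, equations (15) and (16) now imply that $\sum_j|\pi_j(t_n)-(u_j/U)^N|\to0$ in probability. They also imply that the sequence $(u_{(j)}/U)^N$ converges in distribution in $\ell^1$ to $(\Gamma_1/\Gamma_j)^{1/\alpha}$. Normalizing, and using (20) and the preservation of signs, proves both assertions. ∎

### A.4 Proof of Theorem 3

Extend $\mathbf{z}^\circ$ by zeros to $\mathbb{R}^n$. With $y=\mathbf{z}^T\mathbf{s}$, the derivative of $\mathbf{T}$ is

$$\mathbf{T}'(\mathbf{z})=E\{(\mathbf{s}\mathbf{s}^T-\mathbf{I})g'(y)\}-\mathbf{z}\,E\{\mathbf{s}^Tg''(y)\}.$$

At $\mathbf{z}^\circ$, independence makes all rows and columns beyond the $m$-th vanish. So the derivative of $\mathbf{T}/D$ has the same norm on the tangent space as in dimension $m$.

The first two derivatives of $\mathbf{T}$ are bounded on the unit ball uniformly in $n$, because $E\{(\mathbf{h}^T\mathbf{s})^4\}\le C$ for unit vectors $\mathbf{h}$. Hence there are $\epsilon>0$ and $\lambda<1$, independent of $n$, such that

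$$\|\mathbf{T}(\mathbf{z})/D(\mathbf{z})-\mathbf{z}^\circ\|\le\lambda\|\mathbf{z}-\mathbf{z}^\circ\|$$

for all unit vectors $\mathbf{z}$ with $\|\mathbf{z}-\mathbf{z}^\circ\|<\epsilon$.

In (2) we have $\mathbf{z}^T\mathbf{z}^+=1$, so $\|\mathbf{z}^+\|\ge1$. Normalization is then the projection onto the unit ball, and it does not increase the distance to $\mathbf{z}^\circ$. Each step in the $\epsilon$-neighborhood thus multiplies this distance by at most $1-\mu(1-\lambda)$, for every $\mu\in(0,1]$. By symmetry, the same holds at every signed permutation of $\mathbf{z}^\circ$.

Since $(|a|-|a'|)^2\le|a^2-a'^2|$, the iterate lies in one of these neighborhoods whenever its ordered squared entries are within $\ell^1$-distance $\epsilon^2$ of those of $\mathbf{z}^\circ$. Let $p_0$ be the $\mathrm{PD}(\alpha,0)$ probability of this open ball. By Theorem 2, it remains only to show that $p_0>0$.

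The points $\Gamma_j^{-1/\alpha}$ form a Poisson process with intensity $\alpha x^{-\alpha-1}dx$. The points below 1 have a finite sum almost surely, and are independent of the points above 1. For large $K$, the following two events therefore occur together with positive probability:

- the points below 1 sum to at most $\sqrt K$;
- the points above 1 can be matched one-to-one with the nonzero numbers $K(z_j^\circ)^2$, each within distance 1.

When $K$ is large enough, the normalized sequence then lies in the required ball. ∎
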